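# Error Floors for the Row Coefficients of Gaussian Matrix Autoregressions with Many Columns

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how well the row coefficient matrix of a $p_1\times p_2$ matrix autoregression can be estimated from $T$ transitions when the column coefficient matrix is unknown. We consider Gaussian series with identity stationary covariance, fixed $p_1\ge2$, and contractive coefficients of non-vanishing strength. The minimax squared error is of order $(Tp_2)^{-1}$ if the column matrix has fixed bandwidth, $(Tp_2)^{-1}+e^{-\Theta(T)}$ if it is sparse in the $\ell_1$ sense, and $(Tp_2)^{-1}+T^{-2}$ if it is unrestricted. An unknown support therefore creates an error that no number of columns removes. The sparse lower bound holds for every $p_1\ge2$, and also for independent standard normal innovations. When the column matrix has at most one non-zero entry per row and column, no short cycles, and a known minimum signal, we determine the risk up to powers of $T$. Its exponent has two phase transitions on the scale $T\asymp\log p_2$.

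**Key words and phrases:** Band, Broken sample, Incidental parameters, Matrix time series, Minimax lower bound, Sparsity

## 1 Introduction

Many panels record a few variables for a large number of units over a short period. The matrix autoregression of Chen et al. (2021),
$$Y_t=AY_{t-1}B'+E_t,\qquad Y_t\in\mathbb R^{p_1\times p_2},\tag{1.1}$$
describes such data by a matrix $A$ acting on the variables and a matrix $B$ acting on the units. If $B$ were known, each column would be a replicate, and $A$ could be estimated with squared error of order $(Tp_2)^{-1}$. We call this the oracle rate. When $B$ is unknown, each new column brings new parameters, as in Neyman and Scott (1948).

Jiang et al. (2024) studied (1.1) with banded and with sparse coefficients. Their bandwidth criterion treats $Tp_2$ as the sample size for $A$. Their error bounds for $A$, however, are inherited from the estimation of $B$, and require $T$ to grow polynomially in $p_2$. Xu et al. (2026) obtained sharper rates and described the gain from replication across the array. Their oracle result for sparse matrices assumes $T\gtrsim\log(p_1p_2)$. These upper bounds leave open whether estimating $A$ needs a long series at all, and whether bandedness and sparsity differ by more than a logarithmic factor.

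We answer both questions for a standardized Gaussian version of (1.1) with $p_1$ fixed. Under the conditions of Section 3.1, the minimax risks for $A$, up to scale and sign, are as follows.

| Structure of $B$ | Minimax risk | The oracle rate needs |
|---|---|---|
| Banded | $(Tp_2)^{-1}$ | $T\ge1$ |
| Sparse | $(Tp_2)^{-1}+e^{-\Theta(T)}$ | $T\gtrsim\log p_2$ |
| Unrestricted | $(Tp_2)^{-1}+T^{-2}$ | $T\gtrsim p_2$ |

The work closest to our sparse lower bound concerns broken samples, in which the pairing between two samples is lost. DeGroot and Goel (1980) and Chan and Loh (2001) studied estimation of a bivariate correlation. Bai and Hsing (2005) and Jiao et al. (2025) studied detection of dependence. The idea that a broken sample of fixed dimension can remain inconclusive at any size comes from this literature. Dai et al. (2019) found thresholds for recovering the pairing. Our problem requires the local information at a fixed non-zero dependence, as the dimension and the sample size vary together. To our knowledge, its exponent had not been determined.

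The paper makes three contributions. First, we give a non-asymptotic bound on the Fisher information of a broken sample, and deduce a lower bound for sparse matrix autoregressions in every dimension. Second, we prove the three rates in the table. The sparse estimator is consistent whenever $T\to\infty$, however large $p_2$ is. Finally, we show that the lower bound is attained up to powers of $T$ in a class where each unit has at most one parent and one child and there are no short cycles.

Section 2 defines the model and the estimators, Section 3 states the results, and Section 4 concludes. Proofs are in the Supplementary Material. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the largest absolute column and row sums, and $\sigma_i(\cdot)$ for the $i$th largest singular value. The Euclidean norm of a vector or array is $|\cdot|$. The four-way array $M\odot N$ has entries $M_{ii'}N_{kk'}$. Positive constants $c,C$ may change from line to line and never depend on $T$ or $p_2$.

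## 2 Model and Methodology

### 2.1 Setting

We observe $Y_0,\dots,Y_T$ from the stationary solution of (1.1), and denote column $j$ of $Y_t$ by $y_{j,t}$. Since $A$ is identified only up to a scalar, the loss is
$$\ell(\widehat A,A)=\min_{\pm}\big\|\widehat A\pm A/\|A\|_F\big\|_F^2 .$$
We call the model *standardized* if it is Gaussian and $\operatorname{Cov}(\operatorname{vec}Y_t)=I$. All information about $A$ then comes from the dynamics, and
$$\mathbb E\,y_{j,t+h}y_{l,t}'=(B^h)_{jl}A^h,\qquad h\ge0.\tag{2.1}$$

Put $H(y)=yy'-I$. For a matrix $G=(g_{ik})$, define $\Psi(G)_{ii'kk'}=g_{ik}g_{i'k'}+g_{ik'}g_{i'k}$. Isserlis' formula gives
$$\xi_{jl,t}:=H(y_{j,t})\odot H(y_{l,t-1}),\qquad \mathbb E\,\xi_{jl,t}=b_{jl}^2\Psi(A).\tag{2.2}$$
The nuisance parameter enters (2.2) only as a non-negative scalar. This leads to a common scheme.

**Algorithm A**

1. Compute one of the arrays $U$ defined below.
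2. Find $\check A\in\arg\min_G|U-\Psi(G)|$.
3. Return $\widehat A=\check A/\|\check A\|_F$, or any matrix of unit norm if $\check A=0$.

Below, $m=\lfloor T/4\rfloor$. We set $U=0$ when $T$ is too small for its definition to apply.

### 2.2 The Banded Case

If $B$ has bandwidth at most $k_2$, take
$$U_{\rm b}=\sum_{|j-l|\le k_2}\frac1T\sum_{t=1}^T\xi_{jl,t}.$$

### 2.3 The Sparse Case

#### 2.3.1 Screening with shifted windows

We screen all pairs of columns on one time window and evaluate (2.2) on another. For shifts $a,a'\in\{0,m\}$, let
$$\widehat C^{aa'}_{jl}=\frac1m\sum_{t=1}^m y_{j,t+a}y_{l,t-1+a'}',\qquad 
\bar\xi^{aa'}_{jl}=\frac1m\sum_{t=2m+1}^{3m}H(y_{j,t+a})\odot H(y_{l,t-1+a'}).$$
Let $\delta=\eta^2/8$, with $\eta$ as in Section 3.1. Fix a smooth function $\phi$ with values in $[0,1]$ such that $\phi(G)=0$ for $\|G\|_F\le\delta$ and $\phi(G)=1$ for $\|G\|_F\ge2\delta$. With $\epsilon_0=1$ and $\epsilon_m=-1$, define
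$$U_{\rm s}=\sum_{j,l}K_{jl},\qquad K_{jl}=\sum_{a,a'}\epsilon_a\epsilon_{a'}\,\phi(\widehat C_{jl}^{aa'})\,\bar\xi_{jl}^{aa'}.\tag{2.3}$$
When $p_2$ is very large, nearly all retained pairs are false. The signs in (2.3) make the mean contribution of an independent pair exactly zero, whatever the autocorrelations of its two columns.

#### 2.3.2 Screening by likelihood

Given $1>r_1\ge\dots\ge r_{p_1}\ge0$, define
$$\psi(u)=-\frac12\sum_{i=1}^{p_1}\{u\log(1-r_i^2)+\log(1-u^2r_i^2)\},\qquad 
N(T,p_2)=\min_{0\le u\le1}p_2^{1-u}e^{T\psi(u)}.\tag{2.4}$$
The function $\psi$ is increasing and convex, with $\psi(0)=0$. The quantity $N(T,p_2)\le p_2$ will be the effective number of columns.

For $\|G\|_2<1$, consider independent Gaussian pairs $(x_t,y_t)$ with $N(0,I_{p_1})$ marginals and $\mathbb E\,y_tx_t'=G$. Let $P_G$ be their joint law and $L_G=dP_G/dP_0$.

Let $L^*_{jl}$ be the maximum of $L_G$ over all $G$ with singular values $r_1,\dots,r_{p_1}$, evaluated at $(y_{l,t-1},y_{j,t})_{1\le t\le T-1}$. Let $u$ attain $N(T-1,p_2)$, put $\lambda=(T-1)\psi'(u)$, and set
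$$U_*=\sum_{j\ne l}1\{L_{jl}^*\ge e^\lambda\}\,\xi_{jl,T}.$$

### 2.4 The Unrestricted Case

Put $D_{t,t'}=Y_tY_{t'}'-Y_{t+m}Y_{t'+m}'$. Let $U_{\rm u}$ be the array
$$\frac1{m^2}\sum_{t=1}^m\sum_{t'=2m+1}^{3m}D_{t,t'}\odot D_{t-1,t'-1},\tag{2.5}$$
averaged over the two orders of its last two indices.

## 3 Theoretical Properties

### 3.1 Regularity Conditions

Throughout, $p_1\ge2$, $p_2\ge3$ and $T\ge1$. Fix $0<\rho<1$, $0<\eta\le\min(\rho,1/5)$ and an integer $k_2\ge1$. The vector $r=(r_i)$ in (2.4) satisfies $0<r_1\le\rho$.

**C1.** The vectors $\operatorname{vec}E_t$ are independent $N(0,I-BB'\otimes AA')$, so the model is standardized.

**C2.** $\|A\|_2\le\rho$, $\|A\|_F\ge\eta$, $\|B\|_2\le1$ and $\|B\|_F^2\ge\eta p_2$.

**C3.** $b_{jl}=0$ whenever $|j-l|>k_2$.

**C4.** $\|B\|_1\le1$ and $\|B\|_\infty\le1$.

**C5.** $\|A\|_2\le\rho$, and

- (a) $B$ has at least $\eta p_2$ non-zero entries, with at most one in each row and column;
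- (b) each non-zero entry satisfies $|b_{jl}|\le1$ and $|b_{jl}|\sigma_i(A)\ge r_i$ for all $i$;
- (c) the graph with an edge $l\to j$ when $b_{jl}\ne0$ has no cycle of length at most $2T$, loops included.

Condition C2 ensures stability and keeps the signal from vanishing. Condition C4 is the $\ell_1$ form of sparsity. It covers matrices with at most $s$ non-zero entries per row and column, each of modulus at most $1/s$. Condition C5 allows weighted paths and long cycles, with unknown signs and weights.

Let $\mathcal M_{\rm u}$ be the set of pairs $(A,B)$ satisfying C2. Its subsets satisfying C3 and C4 are $\mathcal M_{\rm b}$ and $\mathcal M_{\rm s}$. Let $\mathcal M_*(r)$ be the set satisfying C5. Finally, $\mathcal M_0(r)\subset\mathcal M_*(r)$ consists of the pairs for which $A$ has singular values $r$ and $B$ is a zero–one matrix with $B^2=0$ and $\lfloor p_2/3\rfloor$ ones, in distinct rows and columns. Write
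$$\mathcal R(\mathcal M)=\inf_{\widehat A}\sup_{(A,B)\in\mathcal M}\mathbb E\,\ell(\widehat A,A).$$

### 3.2 Minimax Properties

We begin with the lower bound, which does not require $p_1$ to be fixed.

**Theorem 3.1.** *Under C1, there is $c>0$, depending only on $\rho$, such that*
$$\mathcal R(\mathcal M_0(r))\ge\frac{c}{1+T|r|^2N(T,p_2)}.$$
*If C1 is replaced by independent $N(0,1)$ innovation entries, the same bound holds with each $r_i$ on the right replaced by $r_i/(1+r_i^2)^{1/2}$.*

**Remark 3.1.** With standard normal innovations, the choice $u=1$ in (2.4) bounds the effective number of columns by $\det(I+AA')^T$. This is at most $e^T$ under the normalization $\|A\|_F=1$ of Jiang et al. (2024). Taking $r_i=p_1^{-1/2}$ gives a risk of at least $ce^{-T}/T$ for all $p_1,p_2$, with $c$ absolute. These processes satisfy their Conditions A1–A3 and A6. Under those conditions, no modification of their Lasso procedure is uniformly consistent for $A$ with bounded $T$, even if $B$ has at most one non-zero entry per row and column.

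The next theorem compares the three structures.

**Theorem 3.2.** *Assume C1. With constants depending only on $p_1,\rho,\eta,k_2$,*

*(a)* $\ \mathcal R(\mathcal M_{\rm b})\asymp (Tp_2)^{-1}$;

*(b)* $\ c\{(Tp_2)^{-1}+e^{-CT}\}\le\mathcal R(\mathcal M_{\rm s})\le C\{(Tp_2)^{-1}+e^{-cT}\}$;

*(c)* $\ \mathcal R(\mathcal M_{\rm u})\asymp(Tp_2)^{-1}+T^{-2}$.

*Algorithm A attains the upper bounds with $U_{\rm b}$, $U_{\rm s}$ and $U_{\rm u}$, respectively.*

**Remark 3.2.** In the banded class, one transition gives consistency as $p_2\to\infty$. In the sparse class, uniform consistency is possible if and only if $T\to\infty$. The oracle rate is attainable there when $T\ge C\log p_2$. It is unattainable when $T\le c\log p_2$ and $p_2\to\infty$.

The two exponents in part (b) differ. Under C5, we can identify the exponent.

**Theorem 3.3.** *Assume C1. With constants depending only on $p_1,\rho,\eta,r$,*
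$$\frac{c}{T\,N(T,p_2)}\le\mathcal R(\mathcal M_*(r))\le\frac{CT^C}{N(T,p_2)}.$$
*Algorithm A with $U_*$ attains the upper bound. In particular, if $p_2\to\infty$ and $T/\log p_2\to\tau\in(0,\infty)$, then $\mathcal R(\mathcal M_*(r))=p_2^{-\kappa(\tau)+o(1)}$, where*
$$\kappa(\tau)=\begin{cases}\tau\psi(1),&\tau\le1/\psi'(1),\\ 1-u_\tau+\tau\psi(u_\tau),&1/\psi'(1)<\tau<1/\psi'(0),\\ 1,&\tau\ge1/\psi'(0),\end{cases}$$
*and $u_\tau$ solves $\tau\psi'(u)=1$.*

**Remark 3.3.** (i) The number $\psi'(0)$ is the mutual information per transition between a unit and its parent, at the minimum signal. Thus the oracle exponent is reached at the threshold that Dai et al. (2019) found for aligning almost all records of two Gaussian databases. Below that threshold, the risk still decays as a power of $p_2$.

(ii) For $p_1=2$ and $r_1=r_2=1/2$, the transitions occur at $T\approx1.05\log p_2$ and $T\approx3.48\log p_2$. Before the first one, the risk is $(9/16)^T$ up to powers of $T$, regardless of $p_2$.

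## 4 Concluding Remarks

Banded and sparse column matrices can have the same number of parameters and still give very different information about $A$ in a short series. In the standardized model, the effective sample size $Tp_2$ is always available in the banded class. In the sparse class it requires a series of logarithmic length.

The lower bounds apply to any larger model, including models with unknown innovation covariance. The upper bounds use Gaussianity, identity stationary covariance and fixed $p_1$. They concern Algorithm A, not alternating least squares, and the sparse estimators use the class constants $\eta$ or $r$. We have not determined the exact exponent over all of $\mathcal M_{\rm s}$, or the power of $T$ in Theorem 3.3.

## Supplementary Material

## S1 Proofs

Let $Z_j=(y_{j,0}',\dots,y_{j,T}')'$. We use the Gaussian Poincaré inequality: $\operatorname{Var}f(Z)\le\|\operatorname{Cov}Z\|_2\,\mathbb E|\nabla f(Z)|^2$ for Gaussian $Z$. For an array, $\operatorname{Var}$ denotes the sum of the variances of its entries. We first establish five lemmas.

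**Lemma S1.** *Assume C1, $\|A\|_2\le\rho$ and $\|B\|_2\le1$.*

*(a) The covariance matrix of the whole sample has eigenvalues between $(1-\rho)/(1+\rho)$ and $(1+\rho)/(1-\rho)$.*

*(b) Square-integrable functions of $(Y_s)_{s\le t}$ and of $(Y_s)_{s\ge t+h}$ have correlation at most $\rho^h$ in modulus.*

*(c) Under C4, the numbers $\gamma_{jl}=\|\operatorname{Cov}(Z_j,Z_l)\|_2$ satisfy $\sum_{l\ne j}\gamma_{jl}\le2\rho/(1-\rho)$.*

*Proof.* Put $\Phi=B\otimes A$. The spectral density, multiplied by $2\pi$, is $(I-z\Phi)^{-1}(I-\Phi\Phi')(I-\bar z\Phi')^{-1}$ for $|z|=1$. Its eigenvalues are at least $(1-\rho^2)/(1+\rho)^2$ and at most $\sum_{h\in\mathbb Z}\rho^{|h|}$. This proves (a).

By the Markov property, (b) reduces to functions of $Y_t$ and $Y_{t+h}$. The maximal correlation of jointly Gaussian vectors is their largest canonical correlation (Kolmogorov and Rozanov, 1960). Here it equals $\|\Phi^h\|_2\le\rho^h$.

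For (c), equation (2.1) gives $\gamma_{jl}\le\sum_{h\ge1}\rho^h\{|(B^h)_{jl}|+|(B^h)_{lj}|\}$ when $j\ne l$. Sum over $l$ and use C4. □

**Lemma S2.** *For every $\Lambda>0$ and $A\neq0$, Algorithm A satisfies*
$$\ell(\widehat A,A)\le C\,\frac{|U-\Lambda\Psi(A)|^2}{\Lambda^2\|A\|_F^4},$$
*where $C$ depends only on $p_1$.*

*Proof.* Contracting $\Psi(G)-\Psi(G_0)$ with the vectors $(f,f,g,g)$ gives $2\{f'(G-G_0)g\}\{f'(G+G_0)g\}$. A product of non-zero polynomials is non-zero. By homogeneity and compactness,
$$|\Psi(G)-\Psi(G_0)|\ge c\|G-G_0\|_F\|G+G_0\|_F\ge c\|G_0\|_F\min_\pm\|G\pm G_0\|_F.$$
For $G=\check A$ and $G_0=\Lambda^{1/2}A$, the left side is at most $2|U-\Lambda\Psi(A)|$. Normalizing both matrices multiplies their distance by at most $2/\|G_0\|_F$. □

**Lemma S3.** *Let $G$ have singular values $r$, let $L=L_G$ be based on $n$ pairs, and let $0\le u\le1$.*

*(a) $\mathbb E_GL^u=e^{n\psi(u)}$. Define $dQ_u=e^{-n\psi(u)}L^u\,dP_G$. In the singular bases of $G$, the coordinate pairs $(x_{it},y_{it})$ are independent and centered Gaussian under $Q_u$, with variances bounded in terms of $\rho$.*

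*(b) Let $G^*$ have the same singular vectors as $G$ and singular values $r_i^*\in[r_i,1)$. For $n\ge C$, uniformly in $u$,*
$$P_{G^*}\{\log L\ge n\psi'(u)\}\ge cn^{-1/2}e^{n\psi(u)-nu\psi'(u)}.$$

*Proof.* Put $\zeta_{it}^\pm=(x_{it}\pm y_{it})/\{2(1\pm r_i)\}^{1/2}$. Then
$$\log L=\sum_{i,t}\Big[-\tfrac12\log(1-r_i^2)+\tfrac{r_i}{2}\{(\zeta_{it}^+)^2-(\zeta_{it}^-)^2\}\Big].$$
Under $P_G$, the $\zeta^\pm_{it}$ are independent standard normal. Under $Q_u$, they are independent with variances $1/(1\mp ur_i)$. Gaussian integration gives (a).

Under $P_{G^*}$, they are independent with variances $(1\pm r_i^*)/(1\pm r_i)$, so $\log L$ is stochastically larger than under $P_G$. We may therefore take $G^*=G$. For any $C_0>0$, the probability in (b) is at least
$$e^{n\psi(u)-nu\psi'(u)-C_0}\,Q_u\{0\le\log L-n\psi'(u)\le C_0\}.$$
Under $Q_u$, $\log L$ is a sum of $n$ independent, identically distributed terms. They have mean $\psi'(u)$, variance in $[c,C]$ and bounded third moments. For a sufficiently large fixed $C_0$ and $n\ge C$, the Berry–Esseen theorem bounds the last probability below by $cn^{-1/2}$. □

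The next lemma is the main step. The score of a mixture is the posterior mean of the complete-data score. We may therefore subtract any variable of posterior mean zero before applying Jensen's inequality. We build that variable from a reversible move on pairings, as is done for control variates in Markov chain Monte Carlo (Dellaportas and Kontoyiannis, 2012).

**Lemma S4.** *Let $P_\theta$ be a smooth family of non-singular Gaussian laws of $(x,y)$ whose marginals $\mu,\nu$ do not depend on $\theta$. Put*
$$L=\frac{dP_\theta}{d(\mu\otimes\nu)},\qquad s=\partial_\theta\log L,\qquad v(y)=\mathbb E_\theta(s^2\mid y).$$
*Draw $x_1,\dots,x_{2n}$ independently from $\mu$, and independently a uniform injection $\pi:\{1,\dots,n\}\to\{1,\dots,2n\}$. Given these, draw $y_j\sim P_\theta(\cdot\mid x_{\pi(j)})$ independently. If $\pi$ is unobserved, the Fisher information satisfies*
$$\mathcal I(\theta)\le6\,\mathbb E_\theta\big[\min(L,n)\,(s^2+v)\big].$$

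*Proof.* Since the marginals are fixed, $\mathbb E(s\mid x)=\mathbb E(s\mid y)=0$. The observed score is $\mathbb E(S\mid\text{data})$, where $S=\sum_js(x_{\pi(j)},y_j)$. Put $\chi=1\{L\le n\}$ and
$$k(x,w,y)=L(w,y)\chi(x,y)\chi(w,y)\{s(x,y)-s(w,y)\},$$
$$V=\frac1n\sum_{j=1}^n\ \sum_{l\notin\operatorname{range}\pi}k(x_{\pi(j)},x_l,y_j).$$
The function $L(x,y)k(x,w,y)$ is antisymmetric in $(x,w)$. The posterior weight of $\pi$ is proportional to $\prod_jL(x_{\pi(j)},y_j)$. For fixed $j$, exchanging $\pi(j)$ and $l$ is an involution on the pairs $(\pi,l)$, and it reverses the sign of the weighted summand. Hence $\mathbb E(V\mid\text{data})=0$, and
$$\mathcal I(\theta)\le\mathbb E(S-V)^2.$$

Given $\pi$, there are $n$ independent pairs with law $P_\theta$ and $n$ further independent points with law $\mu$. Let $k_1(x,y)$ and $k_2(w)$ be the conditional means of $k$ given a pair and given a free point. Antisymmetry gives $\mathbb Ek=0$ and
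$$k_2(w)=-\mathbb E(k_1\mid x=w)=\mathbb E(s-k_1\mid x=w).$$
The orthogonal decomposition of a two-sample U-statistic now yields
$$\mathbb E(S-V)^2\le n\mathbb E(s-k_1)^2+n\mathbb Ek_2^2+\mathbb Ek^2\le2n\mathbb E(s-k_1)^2+\mathbb Ek^2.\tag{S1.1}$$

Put $\alpha=\mathbb E(1-\chi\mid y)$ and $\beta=\mathbb E\{(1-\chi)s\mid y\}$. Integration against $L(w,y)\mu(dw)$ is conditional expectation given $y$. Therefore $k_1=\chi\{(1-\alpha)s+\beta\}$, and
$$s-k_1=(1-\chi)s+\chi(\alpha s-\beta).$$
We have $\mathbb E\alpha^2s^2\le\mathbb E(1-\chi)v$ and $\mathbb E\beta^2\le\mathbb E(1-\chi)s^2$. It follows that
$$\mathbb E(s-k_1)^2\le3\mathbb E\{(1-\chi)(s^2+v)\}.$$
Also,
$$\mathbb Ek^2\le2\iint L^2\chi\,(s^2+v)\,d\mu\,d\nu=2\mathbb E\{L\chi(s^2+v)\}.$$
Substitute both bounds in (S1.1) and use $n(1-\chi)+L\chi=\min(L,n)$. □

For the lower bounds, let $J$ be block diagonal with blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, followed by a zero if $p_1$ is odd. Define
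$$A_\theta=\operatorname{diag}(r)e^{\theta J},\qquad|\theta|\le\pi/4.$$
Both the singular values of $A_\theta$ and the matrix $A_\theta A_\theta'$ are free of $\theta$.

**Lemma S5.** *Let $A=A_\theta$, draw $B$ from a distribution free of $\theta$, and let $\mathcal I(\theta)$ be the Fisher information of the resulting mixture. Every estimator satisfies*
$$\sup_{\theta,B}\mathbb E\,\ell(\widehat A,A_\theta)\ge c/\{1+\sup_\theta\mathcal I(\theta)\},$$
*where $c$ is absolute.*

*Proof.* The rotated coordinates carry at least two thirds of $|r|^2$, and $\operatorname{tr}(A_\theta'A_{\theta'})\ge0$. Hence
$$\ell(A_{\theta'}/|r|,A_\theta)\ge\tfrac83\sin^2\{(\theta-\theta')/2\}\ge c(\theta-\theta')^2.$$
Let $\widehat\theta$ minimize $\ell(\widehat A,A_\theta)$. The triangle inequality gives $(\widehat\theta-\theta)^2\le C\ell(\widehat A,A_\theta)$. The prior with density proportional to $\cos^2(2\theta)$ has Fisher information 16. By the van Trees inequality (Gill and Levit, 1995), the Bayes squared error of $\widehat\theta$ is at least $1/\{16+\sup\mathcal I(\theta)\}$. □

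We now prove the theorems.

**Proof of Theorem 3.1.** Let $n=\lfloor p_2/3\rfloor$. Designate $2n$ columns as sources and $n$ other columns as targets. Choose a uniform injection $\pi$ from targets to sources. Set $b_{j,\pi(j)}=1$ and all other entries to zero. Then $(A_\theta,B)\in\mathcal M_0(r)$.

The sources at time $T$, the targets at time 0 and any remaining columns are independent of the other observations. Their law is free of $(\theta,\pi)$, so we discard them. The source histories at times $0,\dots,T-1$ and the target histories at times $1,\dots,T$ form the experiment of Lemma S4, with $P_\theta=P_{A_\theta}$ based on $T$ pairs. Since $\min(L,n)\le p_2^{1-u}L^u$, Lemma S3(a) gives
$$\mathcal I(\theta)\le6\,p_2^{1-u}e^{T\psi(u)}\,\mathbb E_{Q_u}(s^2+v).\tag{S1.2}$$

In the singular bases of $A_\theta$,
$$s=\sum_{t=1}^T\sum_i\frac{r_i}{1-r_i^2}(y_{it}-r_ix_{it})(Jx_t)_i.$$
Group this sum by time and by rotated plane $\{i,i+1\}$. Under $Q_u$ the groups are independent. They are centered, because $(Jx_t)_i$ belongs to a different coordinate pair from $(x_{it},y_{it})$. Each has second moment at most $C(r_i^2+r_{i+1}^2)$. Thus $\mathbb E_{Q_u}s^2\le CT|r|^2$.

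Under $P_\theta$, the groups are also independent given $y$. Each has conditional mean zero, being the score of a family with fixed marginals. Its conditional second moment is at most $C(r_i^2+r_{i+1}^2)(1+y_{it}^4+y_{i+1,t}^4)$. Hence $\mathbb E_{Q_u}v\le CT|r|^2$. These constants depend only on $\rho$. Minimize (S1.2) over $u$ and apply Lemma S5.

For standard normal innovations, multiply each target by $(I+A_\theta A_\theta')^{-1/2}$, which is free of $\theta$. This gives the preceding experiment for $\theta$, with $r_i/(1+r_i^2)^{1/2}$ in place of $r_i$. Lemma S5 applies as before. □

**Proof of Theorem 3.2.** In the lower bounds, take $r=(\rho,\dots,\rho)$. In the upper bounds of (b) and (c), we may assume $T\ge C$, since the loss of Algorithm A is at most 2.

*Part (a).* Take the known matrix $B$ with $b_{2i,2i-1}=1$ for $i\le p_2/2$ and zeros elsewhere. The information is $\lfloor p_2/2\rfloor\mathbb Es^2\le CTp_2$, so Lemma S5 gives the lower bound.

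By (2.2), $\mathbb EU_{\rm b}=\|B\|_F^2\Psi(A)$. The derivative of $U_{\rm b}$ in one data coordinate is $T^{-1}$ times a sum of boundedly many cubic polynomials. Lemma S1(a) and the Poincaré inequality give $\operatorname{Var}U_{\rm b}\le Cp_2/T$. Apply Lemma S2.

*Part (b).* The lower bound follows from Theorem 3.1, since $\mathcal M_0(r)\subset\mathcal M_{\rm s}$ and $N(T,p_2)\le\min(p_2,e^{T\psi(1)})$.

For the upper bound, note that each entry of $\widehat C_{jl}^{aa'}$ is a quadratic form in a standard normal vector. By Lemma S1(a), its matrix has operator norm and squared Frobenius norm at most $C/T$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$\mathbb P\{\|\widehat C_{jl}^{aa'}-\mathbb E\widehat C_{jl}^{aa'}\|_F\ge\delta/2\}\le Ce^{-cT}.\tag{S1.3}$$
Call $(j,l)$ *near* if $j=l$ or $p_1^{1/2}\gamma_{jl}>\delta/2$, and *far* otherwise. Write $U_{\rm s}=U_{\rm near}+U_{\rm far}$. By Lemma S1(c), each column belongs to at most $C$ near pairs.

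First consider the near pairs. If $a\ne a'$, then $\|\mathbb E\widehat C^{aa'}_{jl}\|_F\le p_1^{1/2}\rho^{m-1}\le\delta/2$. By (S1.3), the corresponding term of $K_{jl}$ has mean $O(e^{-cT})$. If $a=a'$, Lemma S1(b), stationarity and (2.2) give the mean $b_{jl}^2\,\mathbb E\phi(\widehat C_{jl}^{00})\,\Psi(A)+O(\rho^m)$. Therefore
$$|\mathbb EU_{\rm near}-\Lambda\Psi(A)|\le Cp_2e^{-cT},\qquad\Lambda=2\sum_{\rm near}b_{jl}^2\,\mathbb E\phi(\widehat C^{00}_{jl}).\tag{S1.4}$$

Entries with $|b_{jl}|<\eta/2$ contribute at most $\eta p_2/2$ to $\|B\|_F^2$, by C4. Every other entry has $\|b_{jl}A\|_F\ge4\delta$. Its pair is therefore near, and (S1.3) gives $\mathbb E\phi(\widehat C_{jl}^{00})\ge1/2$. Thus $\Lambda\ge\eta p_2/2$.

Both $\widehat C^{aa'}_{jl}$ and $\bar\xi^{aa'}_{jl}$ are averages of $m$ polynomials in disjoint groups of coordinates of their two arguments. They are bounded in $L^4$, and their gradients have $L^4$ norm $O(T^{-1/2})$. Hence $\mathbb E|\nabla K_{jl}|^2\le C/T$, and the Poincaré inequality gives
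$$\operatorname{Var}U_{\rm near}\le Cp_2/T.\tag{S1.5}$$

Next consider a far pair, and write $K_{jl}=K(Z_j,Z_l)$. Stationarity and the signs in (2.3) imply
$$\mathbb EK(z,Z_l)=\mathbb EK(Z_j,z)=0\quad\text{for every fixed }z.\tag{S1.6}$$
The function $K(z,z')$ and its first two derivatives are bounded by $CT^C(1+|z|+|z'|)^6$. They vanish outside the set
$$\mathcal S=\Big\{\max_{a,a'}\|\widehat C^{aa'}\|_F\ge\delta\Big\}.$$
For a far pair, $\|\mathbb E\widehat C^{aa'}_{jl}\|_F\le\delta/2$. Thus $(Z_j,Z_l)\in\mathcal S$ with probability at most $Ce^{-cT}$.

Write $Z_l=RZ_j+\Omega^{1/2}\zeta$, where $\zeta$ is standard normal and independent of $Z_j$. Put $\widetilde Z_l=(\operatorname{Cov}Z_l)^{1/2}\zeta$. Lemma S1(a) gives $\|R\|_2\le C\gamma_{jl}$ and $\|\Omega-\operatorname{Cov}Z_l\|_2\le C\gamma_{jl}^2$. Consequently,
$$|Z_l-\widetilde Z_l|\le C\gamma_{jl}(|Z_j|+|\zeta|).$$
The independent pair $(Z_j,\widetilde Z_l)$ also lies in $\mathcal S$ with probability at most $Ce^{-cT}$, by the argument for (S1.3).

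Let $F$ be $K$ or its gradient $\nabla_1K$ in the first argument. By (S1.6), $\mathbb E\{F(Z_j,\widetilde Z_l)\mid Z_j\}=0$. The difference $F(Z_j,Z_l)-F(Z_j,\widetilde Z_l)$ vanishes unless one of the two pairs lies in $\mathcal S$. The mean value theorem and Hölder's inequality therefore give
$$\big\|\mathbb E\{F(Z_j,Z_l)\mid Z_j\}\big\|_{L^2}\le C\gamma_{jl}e^{-cT},\tag{S1.7}$$
where powers of $T$ have been absorbed in the exponential. Taking $F=K$ and using Lemma S1(c) yields $|\mathbb EU_{\rm far}|\le Cp_2e^{-cT}$.

For fixed $j$, put $G_j=\sum_{l:(j,l)\text{ far}}\nabla_1K(Z_j,Z_l)$. By (S1.7), its conditional mean given $Z_j$ has $L^2$ norm at most $Ce^{-cT}$. Given $Z_j$, the other columns are Gaussian with bounded covariance. A conditional application of the Poincaré inequality gives
$$\mathbb E\operatorname{Var}(G_j\mid Z_j)\le C\sum_{l:(j,l)\text{ far}}\mathbb E|\nabla_2\nabla_1K(Z_j,Z_l)|^2\le Cp_2e^{-cT}.$$
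Thus $\mathbb E|G_j|^2\le Cp_2e^{-cT}$. The same argument applies with the two arguments of $K$ exchanged. An unconditional application of the inequality now gives $\operatorname{Var}U_{\rm far}\le Cp_2^2e^{-cT}$. With (S1.4) and (S1.5), we obtain
$$\mathbb E|U_{\rm s}-\Lambda\Psi(A)|^2\le C(p_2/T+p_2^2e^{-cT}).$$
Lemma S2 completes part (b).

*Part (c), upper bound.* Stationarity gives $\mathbb ED_{t,t'}=0$. The mean of a summand in (2.5) is thus a signed sum of four covariances, each containing two Isserlis pairings. By (2.1), a pairing at lags $h,h'$ has modulus at most $p_2\rho^{|h|+|h'|}$. Two pairings have $h=h'=1$, and each contributes $\|B\|_F^2a_{ik}a_{i'k'}$. All others have $|h|+|h'|\ge2m-2$. Hence
$$\mathbb EU_{\rm u}=\|B\|_F^2\Psi(A)+O(p_2\rho^{2m-2}).$$

Let $\mathbb Y=(Z_1,\dots,Z_{p_2})$. An entry of (2.5) has the form $m^{-2}\operatorname{tr}(P'Q)$. Here $P$ and $Q$ are $m\times m$ matrices, each a difference of two products of submatrices of $\mathbb Y$. The gradient of this entry has norm at most $Cm^{-2}\|\mathbb Y\|_2(\|P\|_F+\|Q\|_F)$.

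Lemma S1(a) and convex comparison with a matrix of independent normal entries give $\mathbb E\|\mathbb Y\|_2^4\le C(p_2+T)^2$. The entries of $P$ and $Q$ are centered Gaussian quadratic forms with variance at most $Cp_2$, so $\mathbb E(\|P\|_F+\|Q\|_F)^4\le Cm^4p_2^2$. The Poincaré inequality gives $\operatorname{Var}U_{\rm u}\le Cp_2(p_2+T)/T^2$. Apply Lemma S2.

*Part (c), lower bound.* Take $n=\lfloor p_2/2\rfloor$ sources and $n$ targets. Let the target–source block of $B$ be a Haar orthogonal matrix $O$, and let all other entries be zero. Discard the same uninformative observations as in the proof of Theorem 3.1. Arrange the source and target histories as $p_1T\times n$ matrices $X$ and $Y$.

The matrix obtained by stacking $XO'$ above $Y$ has independent $N(0,\Gamma_\theta)$ columns, where
$$\Gamma_\theta=\begin{pmatrix}I&I_T\otimes A_\theta'\\ I_T\otimes A_\theta&I\end{pmatrix}.$$
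Its Gram matrix $W$ is Wishart, with dimension $d=2p_1T$ and $n$ degrees of freedom. The mixture density of $(X,Y)$ is invariant under separate right multiplications by orthogonal matrices. Hence $(XX',YY')$, the pair of diagonal blocks of $W$, is sufficient.

Put $M=\Gamma_\theta^{-1/2}\dot\Gamma_\theta\Gamma_\theta^{-1/2}$ and $\widetilde W=\Gamma_\theta^{-1/2}W\Gamma_\theta^{-1/2}$. Then $\|M\|_F^2\le CT$, and $\operatorname{tr}M=0$ because $\det\Gamma_\theta$ is constant. The complete-data score is $S=\frac12\operatorname{tr}(M\widetilde W)$, so
$$\mathcal I(\theta)\le\mathbb ES^2=\tfrac n2\|M\|_F^2.\tag{S1.8}$$

Suppose that $n\ge2(d+3)$. The density of $W$ is proportional to $(\det W)^{(n-d-1)/2}\exp\{-\operatorname{tr}(\Gamma_\theta^{-1}W)/2\}$. Extended by zero outside the positive definite cone, it is twice continuously differentiable. Its logarithmic derivative as $W$ moves in the direction $\dot\Gamma_\theta$ is
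$$V=\tfrac12(n-d-1)\operatorname{tr}(M\widetilde W^{-1}).$$
This direction leaves the diagonal blocks fixed, so $V$ has conditional mean zero given them. Integration by parts gives $\mathbb ESV=-\frac12\|M\|_F^2$ and
$$\mathbb EV^2=\tfrac12(n-d-1)\,\mathbb E\operatorname{tr}\{(M\widetilde W^{-1})^2\}\le\frac{(n-1)\|M\|_F^2}{2(n-d)(n-d-3)}.$$
The last step uses $\operatorname{tr}\{(M\widetilde W^{-1})^2\}\le\operatorname{tr}(M^2\widetilde W^{-2})$ and the formula (von Rosen, 1988)
$$\mathbb E\widetilde W^{-2}=\frac{n-1}{(n-d)(n-d-1)(n-d-3)}\,I.$$
It follows that
$$\mathcal I(\theta)\le\mathbb E(S+nV)^2\le\frac n2\|M\|_F^2\Big\{\Big(1-\frac{d+3}n\Big)^{-2}-1\Big\}\le3(d+3)\|M\|_F^2.$$
Together with (S1.8), this gives $\mathcal I(\theta)\le CT\min(T,p_2)$ for every $n$. Apply Lemma S5. □

**Proof of Theorem 3.3.** The lower bound is Theorem 3.1. For the upper bound we may assume $T\ge C$, since $N(T,p_2)\le e^{T\psi(1)}$. With $u$ and $\lambda$ as in Section 2.3.2, put
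$$q=e^{(T-1)\psi(u)-u\lambda},\qquad\text{so that}\qquad q\ge e^{-\lambda}\ge e^{-CT}.$$
Optimality of $u$ gives $\lambda\le\log p_2$ if $u>0$, and $\lambda\ge\log p_2$ if $u<1$. Consequently,
$$\min(p_2q,\ qe^\lambda)\ge N(T-1,p_2)\ge cN(T,p_2).\tag{S1.9}$$

Let $K^*_{jl}$ be a summand of $U_*$, and let $P_{jl}=\mathbb P(L^*_{jl}\ge e^\lambda)$. Let $\bar L_{jl}$ be the average of $L_G$ over $G=O_1\operatorname{diag}(r)O_2'$, with $O_1,O_2$ independent and Haar distributed.

On the event $|Z_j|^2+|Z_l|^2\le T^2$, the function $\log L_G$ is $CT^2$-Lipschitz in $(O_1,O_2)$. Integrating over a ball of radius $T^{-2}$ about a maximizer gives $L_{jl}^*\le T^C\bar L_{jl}$. On the same event, $|\xi_{jl,T}|\le T^C$. By Lemma S1(a), the complement contributes at most $Ce^{-cT^2}$ to $P_{jl}$ and to $\mathbb E|K^*_{jl}|^2$. Therefore
$$\mathbb E|K^*_{jl}|^2\le T^C\,\mathbb P(\bar L_{jl}\ge T^{-C}e^\lambda)+Ce^{-cT^2}.\tag{S1.10}$$

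Write $j\sim l$ if the two columns coincide or are joined by a directed path of length at most $T$, in either direction. Each column has at most $2T+1$ such neighbours. By (2.1), sets of columns with no neighbour relation between them are independent. By C5(c), each single column is independent over time, and two distinct neighbours are joined by exactly one such path. Put $x_t=y_{l,t-1}$ and $y_t=y_{j,t}$. There are three kinds of pairs with $j\ne l$.

(i) *An edge $l\to j$.* The pairs $(x_t,y_t)$ have law $P_{b_{jl}A}$ and are independent over $t$. Thus
$$\mathbb EK^*_{jl}=b_{jl}^2P_{jl}\Psi(A),\qquad \mathbb E|K^*_{jl}|^2\le CP_{jl}.$$
Lemma S3(b) and C5(b) give $P_{jl}\ge cT^{-1/2}q$.

(ii) *Any other pair with $j\sim l$.* If the path runs from $l$ to $j$, it has length $h\ge2$, and $x_t$ is correlated only with $y_{t+h-1}$. If it runs from $j$ to $l$ and has length $h$, then $y_t$ is correlated only with $x_{t+h+1}$. In either case, one member of $(x_t,y_t)$ is independent of the other member and all earlier pairs, taken together.

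Integrating out these members backwards in time gives $\mathbb EK^*_{jl}=0$ and $\mathbb EL_G=1$ for every $G$. Markov's inequality and (S1.10) yield $\mathbb E|K^*_{jl}|^2\le T^Ce^{-\lambda}\le T^Cq$.

(iii) *A pair with $j\not\sim l$.* The law is $P_0$, and $K^*_{jl}$ has conditional mean zero given either column. By Jensen's inequality and Lemma S3(a), $\mathbb E\bar L_{jl}^{1+u}\le e^{(T-1)\psi(u)}$. Hence (S1.10) gives $\mathbb E|K^*_{jl}|^2\le T^Cqe^{-\lambda}$.

It follows that $\mathbb EU_*=\Lambda\Psi(A)$, where $\Lambda=\sum_{l\to j}b_{jl}^2P_{jl}$. Since $|b_{jl}|\ge r_1$ on every edge,
$$\Lambda\ge cT^{-1/2}p_2q,\qquad \sum_{l\to j}P_{jl}\le C\Lambda.$$

Each term of kind (i) or (ii) is independent of all but $CT^2$ terms of those kinds. Two terms $K^*_{jl}$ and $K^*_{j'l'}$ of kind (iii) are uncorrelated unless each of $j',l'$ is a neighbour of $j$ or $l$. Indeed, in any other case one column is independent of the remaining three and can be integrated out. This again leaves at most $CT^2$ possibilities for each term. Bounding the variances of the two groups separately gives
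$$\operatorname{Var}U_*\le CT^2\sum_{j\ne l}\mathbb E|K^*_{jl}|^2\le T^C(\Lambda+p_2q+p_2^2qe^{-\lambda}).$$
Since $\|A\|_F\ge r_1$, Lemma S2 and (S1.9) imply
$$\mathbb E\,\ell(\widehat A,A)\le CT^C\Big(\frac1{p_2q}+\frac1{qe^\lambda}\Big)\le\frac{CT^C}{N(T,p_2)}.$$

Finally, if $T/\log p_2\to\tau$, powers of $T$ are $p_2^{o(1)}$, and
$$\frac{\log N(T,p_2)}{\log p_2}\to\min_{0\le u\le1}\{1-u+\tau\psi(u)\}.$$
By convexity, this minimum equals $\kappa(\tau)$. □
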